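# Finite-State Detection of Clusters of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed algorithms that provably find the clusters of a sparse network exchange numbers whose precision grows with the network size $n$. We show that a constant number of bits per node suffices. For any fixed number of clusters, accuracy and spectral gap, we give one finite probabilistic automaton that works on every regular network whose clusters have conductance below a constant. The degree, the value of $n$ and the cluster sizes are arbitrary. The nodes have no identifiers, no round counter and no estimate of $n$, and they may start in any configuration. With high probability, in almost all rounds of a window of length $\Theta(\log n)$, every cluster has its own label and almost all of its nodes hold that label. A variant works in the regular stochastic block model down to the spectral threshold. The automaton makes each cluster behave as one chaotic oscillator, and we prove that these oscillators produce nearly independent random bits.

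**Keywords:** Distributed computing · Graph clustering · Finite-state dynamics · Self-stabilisation

## 1 Introduction

Graph clustering asks for a partition of a network into well-connected parts with few edges between them. When the network performs the computation itself, one would like the clusters to emerge from a rule as simple as label propagation [19]. Several local rules with provable guarantees are known [2–4,22], and Manghiuc [15] showed how to recover every individual cluster, however small. These rules all diffuse numbers whose precision grows with the network. The reason is that, after a random start, the averages over two clusters of size $s$ differ by only about $s^{-1/2}$. A node with constant memory cannot store such a number. Nor can it store an identifier, or count the rounds that a diffusion needs to mix. We show that such nodes can nevertheless find the clusters.

The network is a $d$-regular graph $G=(V,E)$ on $n$ nodes, and it operates in synchronous rounds. A *finite-state dynamics* has a finite set of states, each of which determines a label. In every round, each node independently draws a new state. The distribution of this state depends only on the node's own state and on the fraction of its neighbours in each state. The transition probabilities may be real numbers. An adversary chooses the initial states.

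Given clusters $S_1,\dots,S_k$ that partition $V$, the error after round $t$ is
$$\mathrm{err}_t\triangleq\min_{\text{distinct } b_1,\dots,b_k}\ \sum_{i=1}^k\frac{|\{u\in S_i:\ \mathsf{label}_t(u)\ne b_i\}|}{|S_i|}.$$
Thus $\mathrm{err}_t\le\varepsilon$ gives the per-cluster guarantee of [15]: each cluster has its own label, held by all but an $\varepsilon$ fraction of its nodes.

**Structure of Clusters.** The conductance of a set $S$ is $\phi(S)\triangleq|E(S,V\setminus S)|/(d|S|)$. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalised Laplacian $\mathcal L=I-A_G/d$. As in [15,18,22], we measure the strength of the cluster structure by the gap
$$\Upsilon\triangleq\frac{\lambda_{k+1}}{\max_i\phi(S_i)}.$$

**Our Result.** The dynamics in the following theorem does not depend on $n$, on $d$ or on the cluster sizes.

**Theorem 1 (Main Result).** *There is an absolute constant $C$ with the following property. Let $k\ge1$ and $\lambda,\gamma\in(0,1]$, and put $r=\lceil\log_2(8k/\gamma)\rceil$. There is a finite-state dynamics with $O\big(\frac1\lambda\log^2\frac{2k}{\gamma\lambda}\big)$ bits per node such that the following holds on every regular network with a partition $S_1,\dots,S_k$ satisfying*
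$$\lambda_{k+1}\ \ge\ \lambda\ \ge\ C\,(r/\gamma)^2\log(r/\gamma)\cdot\max_i\phi(S_i).\tag{1}$$
*For every initial configuration and every $\tau\ge C\frac{r}{\gamma\lambda}\log\frac r\gamma\,\log\frac n{\gamma\lambda}$, with probability at least $1-n^{-4}$,*
$$\frac1\tau\sum_{t=1}^{\tau}\mathrm{err}_t\le\gamma k.$$

Since the initial configuration is arbitrary, the theorem applies to each window of $\tau$ consecutive rounds. In particular, the dynamics recovers by itself after a corruption of all memories, or after a change to another network satisfying (1). Taking $\gamma=\varepsilon^2/k$ and applying Markov's inequality gives the following.

**Corollary 2.** *Fix $k$, $\lambda$ and $\varepsilon\in(0,1/2]$, and let $C'$ be a large absolute constant. One finite-state dynamics works on all regular networks with $\lambda_{k+1}\ge\lambda\ge C'\varepsilon^{-4}k^2\log^3(k/\varepsilon)\max_i\phi(S_i)$. From any configuration, with high probability, it has $\mathrm{err}_t\le\varepsilon$ in all but an $\varepsilon$ fraction of the next $\Theta(\log n)$ rounds.*

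For comparison, the algorithm of [15] needs $\Upsilon=\omega(k^4\log^3n)$, unique identifiers, an estimate of $n$, a common start, and messages of up to $n$ numbers. For fixed parameters, ours needs a constant gap and sends $O(\log n)$ bits over each edge during the whole window. The gap of [15] also allows $\gamma=1/(20k\log n)$. With this choice the memory is $O(\lambda^{-1}\log^2(k\log n/\lambda))$ bits, and in 90% of the rounds no cluster of size at most $\log n$ has a mislabelled node.

For more symmetric networks, the conductance need not be small. A partition is *equitable* if, for all $i$ and $i'$, all nodes of $S_i$ have the same number of neighbours in $S_{i'}$.

**Theorem 3.** *Fix $d,k,\gamma$ and $0\le\lambda^-<\lambda^+\le2$. There are a finite-state dynamics and a constant $C''$ for which the conclusion of Theorem 1 holds for all $\tau\ge C''\log n$ on the following networks: those that are connected and $d$-regular, satisfy $\lambda_k\le\lambda^-$ and $\lambda_{k+1}\ge\lambda^+$, and have an equitable partition $S_1,\dots,S_k$ whose indicator vectors span the same space as the bottom $k$ eigenvectors.*

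In the regular stochastic block model [7] there are two equal clusters, and each node has $a$ neighbours in its own cluster and $b$ in the other. With high probability, the adjacency eigenvalues other than $a\pm b$ are at most $2\sqrt{a+b-1}+o(1)$ (see [3]). So Theorem 3 applies whenever $a-b>2\sqrt{a+b-1}$. This is the threshold reached by the real-valued dynamics of [3].

The dependence of the window length on $n$ is optimal.

**Proposition 4.** *There are $20$-regular networks with $k=2$, $\lambda_3\ge1/4$ and $\max_i\phi(S_i)=O(1/n)$ on which every dynamics, started with all nodes in the same state, satisfies $\Pr[\mathrm{err}_t\le1/2]=O(n^{-1/2})$ for all $t\le\frac14\log_{20}n$.*

The results have two limitations. First, the guarantee concerns most rounds rather than a prescribed round, and the label of a cluster keeps changing. Second, recovering all clusters simultaneously needs a gap of $\widetilde O(k^2)$ and a window longer than the running time of [15] by a factor $\widetilde O(k)$. In the centralised setting a constant gap suffices [21]. We do not know whether either limitation is necessary.

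The algorithm is easy to describe. Every node holds a coarsely rounded angle. It repeatedly averages this angle with its neighbours, and then doubles it. Averaging keeps each cluster together. Doubling amplifies the difference between two clusters, even when it is far too small for any single node to represent. The difficulty is that the clusters exert forces on one another that do not shrink with $n$, whereas the noise in a cluster of size $s$ is of order $s^{-1/2}$. We must rule out that these forces hold two clusters in step. We do so by representing the finite chain exactly through random Lipschitz maps, and then bounding the probability of every joint history of the clusters by a Jacobian determinant.

**Related Work.** The closest distributed algorithms are those of Sun and Zanetti [22] and Manghiuc [15], and the averaging dynamics of Becchetti et al. [2–4]. Nonlinear opinion dynamics with real-valued states have recently been applied to the problem [9,10]. Among rules with finitely many states, Cruciani, Natale and Scornavacca [11] proved that the 2-Choices dynamics, from a random start, separates two equal clusters with constant probability. They require conductance $O(n^{-1/2})$ and expansion so strong that the degree must be polynomial in $n$. We know of no earlier finite-state dynamics proved to find clusters of arbitrary size, or to find clusters in bounded-degree networks under a constant gap. For centralised algorithms under the gap assumption, see [14,18,21].

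Clustering by the synchronisation of chaotic maps was proposed as a heuristic by Angelini et al. [1]. The competition between chaos and the spectral gap is the subject of Pecora and Carroll [16]. Weakly coupled expanding maps on lattices have a rigorous theory [8,13], and Lemma 10 below is in the spirit of the volume lemma of Bowen and Ruelle [6]. Adding noise before rounding is the classical technique of dithering [20]. Our splitting of a Gaussian covariance resembles the one in Peikert's sampler [17].

**Notation.** Let $P\triangleq I-\mathcal L/2$ and $s_i\triangleq|S_i|$. Let $\Pi$ be the orthogonal projection that replaces a vector by its mean on each cluster. We identify $\mathbb C^V$ with $\mathbb R^{2n}$, and real $n\times n$ matrices act on the real and imaginary parts separately. Absolute values and inequalities of vectors are taken in each real coordinate. The Euclidean and operator norms are written $\|\cdot\|$, and
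$$\|x\|_i\triangleq\Big(\frac1{s_i}\sum_{u\in S_i}|x(u)|^2\Big)^{1/2}.$$
A standard Gaussian in $\mathbb C$ has independent $N(0,1)$ real and imaginary parts.

## 2 Algorithm Description

Let $c>0$ be a sufficiently small absolute constant. In the analysis, the constants hidden by $O(\cdot)$ are absolute and do not depend on $c$. Set
$$\delta=\frac{c\gamma}{r},\qquad \ell=\Big\lceil\frac2\lambda\ln\frac2\delta\Big\rceil,\qquad\kappa=\frac{\delta^6}{\ell},\qquad\zeta=\kappa^3,\qquad q=\lceil\zeta^{-3}\rceil.$$
The function $\mathrm{round}$ maps a real number to the nearest multiple of $1/q$ in $[-2,2]$. The function $\mathrm{clip}$ maps it to the nearest point of $[-3/2,3/2]$. Both act on the real and imaginary parts of a complex number separately. The algorithm has three phases.

**Averaging Phase:** The nodes perform $\ell$ steps of lazy averaging on complex values, adding a little noise and rounding at each step. After these steps, most nodes of a cluster hold nearly the same value.

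**Doubling Phase:** Each node then applies a fixed Lipschitz map $\Gamma$ from $\mathbb C$ to the closed unit disc, with the following properties.

1. $\Gamma(z)=z^2/|z|^2$ if $|z|\ge1/2$.
2. $\Gamma(z)=8(z-o)$ if $|z-o|\le1/8$, for each $o\in\{-1/4,1/4\}$.
3. $|\Gamma(z)|=1$ elsewhere.

The first property doubles the angle. The other two push towards the unit circle a cluster whose values have cancelled each other, which is needed for an arbitrary start.

To construct $\Gamma$, let $U$ be the disc of radius $1/2$ with the two small discs removed, and let $\Gamma_0(z)=(z^2-\frac1{16})/|z^2-\frac1{16}|$. On the three boundary circles of $U$, both $\Gamma_0$ and the prescribed values have winding numbers $2,1,1$. Their quotient is therefore $e^{\mathrm i\alpha}$ for a smooth real function $\alpha$ on these circles. Extend $\alpha$ to a Lipschitz function on $U$, and set $\Gamma=\Gamma_0e^{\mathrm i\alpha}$ there.

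**Labelling Phase:** At each doubling, a node emits one bit that records the half-plane containing its value. Its label consists of $r$ successive such bits.

**The Main Algorithm:** To avoid a round counter, the $\ell$ averaging steps form a pipeline. Node $u$ stores rounded complex numbers $X_0(u),\dots,X_{\ell-1}(u)$ and its last $r\ell$ emitted bits. This takes $O(\ell(r+\log q))$ bits, which is within the bound of Theorem 1. Below, each occurrence of $g$ is a fresh standard Gaussian in $\mathbb C$. The Gaussians and the values $y_a$ serve only to define the transition probabilities, and are neither stored nor sent.

> **Algorithm 1.** `AverageAndDouble`$(u)$, executed in every round
>
> 1. Broadcast $X_0(u),\dots,X_{\ell-1}(u)$.
> 2. For $a=1,\dots,\ell$, let $y_a=\frac12X_{a-1}(u)+\frac1{2d}\sum_{v\sim u}X_{a-1}(v)+2\zeta g$.
> 3. For $a=1,\dots,\ell-1$, set $X_a(u)=\mathrm{round}(\mathrm{clip}(y_a)+\zeta g)$.
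> 4. Set $X_0(u)=\mathrm{round}(\Gamma(y_\ell)+\zeta g)$.
> 5. Emit $1$ if $\operatorname{Im}y_\ell<0$, and $0$ otherwise.
> 6. Let $\mathsf{label}(u)$ be the bits emitted $(r-1)\ell,\dots,\ell,0$ rounds ago.

## 3 Analysis of the Algorithm

Subsection 3.1 replaces rounding by a Lipschitz random map. Subsection 3.2 shows that the Averaging phase acts almost like $\Pi$, both on values and on their differences. Subsection 3.3 encodes a history by one bit per cluster and doubling, and Subsection 3.4 shows that these bits are close to fair coins. Subsection 3.5 proves Theorem 1, and Subsection 3.6 proves the remaining results.

The pipeline interleaves $\ell$ copies of one Markov chain. Fix $t_0\in\{1,\dots,\ell\}$, and let $Y_j\in\mathbb C^V$ collect the values $y_\ell$ of round $t_0+j\ell$. We call $j$ an *epoch*. We condition on $Y_0$ and follow the chain for
$$T\ge10\ln(n/\zeta)/\delta\tag{2}$$
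epochs. Given $Y_{j-1}$, we have $Y_j=z_\ell$, where $z_0=\Gamma(Y_{j-1})$ and
$$z_a=P\,\mathrm{round}\big(\mathrm{clip}(z_{a-1})+\zeta g_a\big)+2\zeta g_a'\qquad(a=1,\dots,\ell)\tag{3}$$
for independent standard Gaussian vectors $g_a,g'_a$.

### 3.1 Removing the Discreteness

Rounding has no useful derivative. However, rounding followed by noise can be realised by a map whose derivative is usually close to $1$.

**Lemma 5.** *Let $g,g',\xi$ be independent $N(0,1)$ variables. There is a smooth function $h:[-3/2,3/2]\times\mathbb R\to\mathbb R$ such that, for every $y$, the variable $h(y,\xi)$ has the law of $\mathrm{round}(y+\zeta g)+\zeta g'$. Moreover, for an absolute constant $C_1$:*

1. *$|h(y,\xi)-y|\le4\zeta(1+|\xi|)$;*
2. *$0\le\partial_yh\le e^{C_1\zeta}$;*
3. *$\partial_yh\ge e^{-C_1\zeta}$ wherever $|h(y,\xi)-y|\le1/4$.*

*Proof.* Let $Z=\mathrm{round}(y+\zeta g)+\zeta g'$ and $F(y,z)=\Pr[Z\le z]$. The function $F$ is smooth and $\partial_zF>0$. Define $h$ by $F(y,h(y,\xi))=\Phi(\xi)$, where $\Phi$ is the standard normal distribution function. Then $h$ is smooth and has the required law.

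Put $\eta=1/(2q)\le\zeta^3$. We have $|Z-y|\le\eta+\zeta(|g|+|g'|)$. For $x\ge0$,
$$\Pr\big[|g|+|g'|>\sqrt2(x+2)\big]\le4\Phi(-x-2)<\Phi(-x).$$
Taking $x=|\xi|$ shows that the $\Phi(\xi)$-quantile of $Z$ is within $\eta+\sqrt2\zeta(|\xi|+2)$ of $y$. This proves the first statement.

Let $\varphi$ be the density of $\zeta g$, and let $m$ range over the midpoints of consecutive grid points. Differentiating $F$ gives $-\partial_yF=\sum_mN_m$ and $\partial_zF=\sum_mD_m+D_\infty$, where
$$N_m=\varphi(m-y)\int_{-\eta}^{\eta}\varphi(z-m-x)\,dx,\qquad D_m=\sum_{\pm}\varphi(z-m\mp\eta)\int_0^\eta\varphi(m\pm x-y)\,dx,$$
and $D_\infty\ge0$ is the contribution of the event $|y+\zeta g|>2$. For $|x|\le\eta$ we have
$$\varphi(m+x-y)=e^{O(\zeta)}\varphi(m-y),\qquad \varphi(z-m-x)=e^{O(\zeta)}e^{x(z-m)/\zeta^2}\varphi(z-m).$$
Hence, with $v=\eta(z-m)/\zeta^2$,
$$N_m/D_m=e^{O(\zeta)}\,\frac{\tanh v}{v}.$$
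Since $\partial_yh=-\partial_yF/\partial_zF$, the second statement follows.

If $|z-y|\le1/4$, then $v=O(\zeta)$ for every $m$, so $N_m/D_m=e^{O(\zeta)}$. Also $D_\infty\le2e^{-1/(8\zeta^2)}\varphi(0)$. The event $|g|\le1$ gives $\sum_mD_m\ge\frac12\varphi(1/3)=\frac12e^{-1/(18\zeta^2)}\varphi(0)$. Thus $D_\infty\le\zeta\sum_mD_m$, which proves the third statement. □

The lemma needs noise added by the sender, which would require real-valued messages. We obtain this noise from the receivers instead. As $\|P\|\le1$, the vector $2\zeta g'_a$ has the law of $P(\zeta g_a'')+\nu_a$. Here $g_a''$ is standard, and $\nu_a$ is an independent centred Gaussian with covariance $\zeta^2(4I-P^2)$. So (3) has the same transition law as
$$z_a=P\,h\big(\mathrm{clip}(z_{a-1}),\xi_a\big)+\nu_a,\tag{4}$$
where $\xi_a$ is a standard Gaussian vector and $h$ acts on each real coordinate. In the last step we give $\nu_\ell$ the covariance $\zeta^2(3I-P^2)$, and keep the remaining noise separate.

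Let $\mathcal Q_j$ be the resulting random map $z_0\mapsto z_\ell$ of epoch $j$. The emitted bits are functions of the $Y_j$, so we may assume that
$$Y_j=\mathcal Q_j(\Gamma(Y_{j-1}))+w_j,\qquad w_j\sim N(0,\zeta^2I),\tag{5}$$
with all the $\mathcal Q_j$ and $w_j$ independent.

To bound the noise inside an epoch, put $e^{(0)}=0$ and
$$\hat e^{(a)}=e^{(a-1)}+4\zeta(1+|\xi_a|),\qquad e^{(a)}=P\hat e^{(a)}+|\nu_a|.$$
Let $e_j$ be the vector $e^{(\ell)}$ of epoch $j$. Lemma 5 and induction give
$$|z_a-P^az_0|\le e^{(a)}\qquad\text{for all }z_0\in[-1,1]^{2n}.\tag{6}$$
A pair $(i,j)\in[k]\times[T]$ is *calm* if $\|e_j\|_i\le\kappa$ and $\|w_j\|_i\le\kappa$, and *wild* otherwise. Small clusters will occasionally be wild. Let $W$ be the sum of $s_i$ over all wild pairs $(i,j)$, and let
$$W_0\triangleq\delta kT/\ln(1/\zeta).$$

**Lemma 6.** $\Pr[W>W_0]\le e^{-\delta kT/2}$.

*Proof.* For a set $\mathcal B$ of pairs, let $s(\mathcal B)=\sum_{(i,j)\in\mathcal B}s_i$ and
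$$f=\Big(\sum_{(i,j)\in\mathcal B}s_i\big(\|e_j\|_i^2+\|w_j\|_i^2\big)\Big)^{1/2}.$$
Since $\|P\|\le1$ and different epochs use different variables, $f$ is an $O(\ell\zeta)$-Lipschitz function of the underlying standard Gaussians. Each coordinate of $e_j$ and $w_j$ has second moment $O(\ell^2\zeta^2)$, so $\mathbb Ef=O(\ell\zeta\sqrt{s(\mathcal B)})$.

If all pairs of a nonempty $\mathcal B$ are wild, then $f>\kappa\sqrt{s(\mathcal B)}$. An $L$-Lipschitz function of standard Gaussians exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$ [5]. As $\kappa/(\ell\zeta)\ge\zeta^{-1/3}$, this event has probability at most $\zeta^{2s(\mathcal B)}$. Summing over all $\mathcal B$ with $s(\mathcal B)>W_0$ gives at most $\zeta^{W_0}(1+\zeta)^{kT}\le e^{-\delta kT/2}$. □

### 3.2 Analysis of the Averaging Phase

The gap assumption is used only in the next lemma, which is a standard consequence of the structure of well-clustered graphs (compare [18,21]).

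**Lemma 7.** $\|P^\ell-\Pi\|\le\delta$.

*Proof.* Let $\rho=\max_i\phi(S_i)$. For large $C$, assumption (1) gives $\ell\rho\le\delta^2/16$. If $x=\sum_i\alpha_i\mathbf 1_{S_i}$, then
$$x^\top\mathcal Lx\le2\sum_i\alpha_i^2s_i\phi(S_i)\le2\rho\|x\|^2.$$
Since $(I-P^\ell)^2\preceq\ell\mathcal L/2$, we get $\|(I-P^\ell)\Pi\|\le\sqrt{\ell\rho}$.

Let $\Pi'$ project onto the bottom $k$ eigenvectors of $\mathcal L$. The same inequality gives $\|(I-\Pi')\Pi\|^2\le2\rho/\lambda\le\ell\rho$. The two projections have equal rank, so $\|\Pi'(I-\Pi)\|=\|(I-\Pi')\Pi\|$. Therefore $\|P^\ell(I-\Pi)\|\le\sqrt{\ell\rho}+e^{-\lambda\ell/2}$. Adding the two estimates proves the lemma. □

**Lemma 8.** *Fix an epoch $j$. Let $R$ be the coordinate projection onto a union of clusters that all satisfy $\|e_j\|_i\le\kappa$. For all $z,z'\in[-1,1]^{2n}$:*

1. *$\|\mathcal Q_j(z)-\Pi z\|_i\le3\delta$ for each of these clusters;*
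2. *$\big\|R\big(\mathcal Q_j(z)-\mathcal Q_j(z')-\Pi(z-z')\big)\big\|=O(\delta)\,\|z-z'\|$;*
3. *$\mathcal Q_j$ is Lipschitz, and $\|\mathcal Q_j(z)-\mathcal Q_j(0)\|_\infty\le2\ell$.*

*Proof.* We treat the real and imaginary parts separately. For the first statement, split $z$ into its part on $S_i$ and its part outside. By Lemma 7, the first part contributes at most $\delta$ to $\|(P^\ell-\Pi)z\|_i$. On $S_i$, the contribution of the second part is bounded pointwise by $1-P^\ell\mathbf 1_{S_i}=(\Pi-P^\ell)\mathbf 1_{S_i}$, so it is also at most $\delta$. Combining real and imaginary parts with (6) gives $2\sqrt2\delta+\kappa\le3\delta$.

Taking difference quotients in (4) gives
$$\mathcal Q_j(z)-\mathcal Q_j(z')=\mu\,PD_\ell\cdots PD_1\,(z-z'),\qquad\mu=e^{C_1\ell\zeta}=1+O(\delta),$$
with diagonal matrices $0\le D_a\le I$. This proves the third statement. At a coordinate where $\hat e^{(a)}\le1/4$, no clipping occurs by (6), and Lemma 5 gives $D_a\ge e^{-2C_1\zeta}$. Hence $(I-D_a)\mathbf 1\le2C_1\zeta+4\hat e^{(a)}$ at all coordinates.

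Let $N=P^\ell-PD_\ell\cdots PD_1$. Then $0\le N\le P^\ell$ entrywise. By telescoping,
$$N\mathbf 1\le\sum_{a=1}^\ell P^{\ell-a+1}(I-D_a)\mathbf 1\le\ell\,(2C_1\zeta+4e_j).$$
So $N\mathbf 1$ has average $O(\delta^6)$ on each cluster selected by $R$.

We claim that $\|RN\|=O(\delta)$. Since $N$ is nonnegative, it suffices to bound $\|N^\top v\|$ for unit vectors $v\ge0$ with $Rv=v$. Let $v'$ be the restriction of $v$ to the coordinates where $v>\delta^{-2}\Pi v$. These form at most a $\delta^2$ fraction of each cluster, so $\|\Pi v'\|\le\delta$. Hence $\|N^\top v'\|\le\|P^\ell v'\|\le2\delta$.

The remainder satisfies $0\le v-v'\le\delta^{-2}\Pi v$. The column sums of $N$ are at most $1$, so the Cauchy–Schwarz inequality gives
$$\|N^\top(v-v')\|^2\le\delta^{-4}\sum_u(\Pi v)(u)^2\,(N\mathbf 1)(u)=O(\delta^2).$$
This proves the claim. Together with Lemma 7, it gives the second statement. □

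### 3.3 Analysis of the Doubling Phase

Let $m_{i,j}\in\mathbb C$ be the mean of $Y_j$ over $S_i$. If $(i,j)$ is calm, then (5) and Lemma 8 give $\|Y_j-\Pi\Gamma(Y_{j-1})\|_i\le4\delta$. Therefore
$$\|Y_j-m_{i,j}\|_i\le4\delta\qquad\text{and}\qquad|m_{i,j}|\le2.\tag{7}$$
If $(i,j-1)$ is also calm, then, since $\Gamma$ is Lipschitz,
$$|m_{i,j}-\Gamma(m_{i,j-1})|\le\delta_1,\qquad\text{where }\delta_1\triangleq4(1+\operatorname{Lip}\Gamma)\,\delta.\tag{8}$$

Fix a cluster $i$ and a maximal interval of epochs in which it is calm. We cut this interval into at most three consecutive *runs*.

- The first run ends at the first $j$ with $|\Gamma(m_{i,j})|>3/4$, or at the end of the interval if there is no such $j$.
- The second run consists of the next epoch only. By (8), $|m_{i,j}|\ge1/2$ in this epoch.
- The third run is the rest of the interval. By (8) and induction, $\big||m_{i,j}|-1\big|\le\delta_1$ throughout it.

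We call the first two runs *inner* and the third *outer*. A pair is *ordinary* if it belongs to a run and is not the last pair of that run. We give each ordinary pair a bit $\beta_{i,j}$, and set $\beta_{i,j}=0$ for all other pairs.

For an ordinary pair in an inner run, $m_{i,j}$ is within $3/32$ of one of the points $\pm1/4$. The bit records which one.

In an outer run $[j_0,j_1]$, we measure angles modulo $1$. Let $\vartheta_{j_1}\in[0,1)$ be a multiple of $1/\lceil1/\delta\rceil$ nearest to the angle of $m_{i,j_1}$. Going backwards, set
$$\vartheta_j=(\beta_{i,j}+\vartheta_{j+1})/2,$$
choosing the bit that brings $\vartheta_j$ closer to the angle of $m_{i,j}$. If the angular error at $j+1$ is at most $\delta_1$, then by (8) the error at $j$ is at most $(\delta_1+\delta_1)/2$. So the points $p_j=e^{2\pi\mathrm i\vartheta_j}$ satisfy
$$p_{j+1}=p_j^2\qquad\text{and}\qquad\|Y_j-p_j\|_i=O(\delta).\tag{9}$$
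All ties are broken by a fixed rule.

**Definition 9.** *The* skeleton *of an execution consists of its wild pairs, its runs with their types, and the last point $p_{j_1}$ of each outer run. Its* itinerary *consists of the skeleton and the array $\beta\in\{0,1\}^{k\times T}$. We write $n_{\rm in}$ and $n_{\rm out}$ for the numbers of ordinary pairs in inner and outer runs.*

### 3.4 The Probability of an Itinerary

The next lemma is the main technical step. The loss in its exponent is proportional to the number of clusters rather than to the number of nodes.

**Lemma 10.** *Every itinerary with $W\le W_0$ has probability at most $2^{-n_{\rm out}}\,64^{-n_{\rm in}}\,e^{O(\delta kT)}$.**Proof.* Condition on the Gaussians that define $\mathcal Q_1,\dots,\mathcal Q_T$. We may assume that $\|e_j\|_i\le\kappa$ for every pair that the itinerary declares calm, since otherwise its conditional probability is zero.

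By (5), each $w_j=Y_j-\mathcal Q_j(\Gamma(Y_{j-1}))$ is now a function of $Y=(Y_1,\dots,Y_T)\in\mathbb R^{2nT}$. The density of $Y$ is the product of the Gaussian densities of the $w_j$. Let $\Omega$ be the set of those $Y$ that have the given itinerary.

*A change of variables.* For each calm pair $(i,j)$, split the corresponding block of coordinates orthogonally in two. The first part, marked by a bar, is $\sqrt{s_i}$ times the mean and lies in $\mathbb C$. The second part, the *fluctuation*, has mean zero. Define a Lipschitz map $\Xi:\mathbb R^{2nT}\to\mathbb R^{2nT}$ by letting $\Xi(Y)$ list:

- (A) the fluctuation of $w_j$ on $S_i$, for each calm pair;
- (B) $\bar w_{i,j+1}$, for each ordinary pair $(i,j)$;
- (C) two real numbers for each run $[j_0,j_1]$: for an inner run, $\bar Y_{i,j_1}$; for an outer run, the component of $\bar Y_{i,j_0}$ along $p_{j_0}$ and the component of $\bar Y_{i,j_1}$ along $\mathrm ip_{j_1}$;
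- (D) all coordinates of $Y_j$ on $S_i$, for each wild pair.

For an ordinary pair, let $J_{i,j}=8I$ in an inner run, and let $J_{i,j}$ be the derivative of $\Gamma$ at $p_j$ in an outer run. In the latter case it maps $p_j$ to $0$ and $\mathrm ip_j$ to $2\mathrm ip_{j+1}$. Define a linear map $H$ like $\Xi$, but with the fluctuation of $Y_j$ in (A), and with $\bar Y_{i,j+1}-J_{i,j}\bar Y_{i,j}$ in (B).

In suitable orthonormal coordinates, $H$ is block diagonal. It is the identity on fluctuations, on wild coordinates, and on the radial components of outer runs. Each other block has the form
$$(x_{j_0},\dots,x_{j_1})\mapsto(x_{j_0+1}-\sigma x_{j_0},\ \dots,\ x_{j_1}-\sigma x_{j_1-1},\ x_{j_1}).$$
There is one such block with $\sigma=2$ for each outer run, and two with $\sigma=8$ for each inner run. Solving backwards shows that the inverse has absolute row and column sums at most $2$. Therefore
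$$\|H^{-1}\|\le2\qquad\text{and}\qquad|\det H|=2^{n_{\rm out}}64^{n_{\rm in}}.\tag{10}$$

*Comparison with $H$.* We claim that, for all $Y,Y'\in\Omega$,
$$\|\Xi(Y)-\Xi(Y')-H(Y-Y')\|=O(\delta)\,\|Y-Y'\|.\tag{11}$$
Parts (C) and (D) are exact. Put $\Delta_j=\Gamma(Y_j)-\Gamma(Y'_j)$, so that $\Delta_0=0$. By Lemma 8, on the union of the clusters that are calm in epoch $j$,
$$w_j-w'_j=Y_j-Y'_j-\Pi\Delta_{j-1}$$
up to an error of norm $O(\delta)\|Y_{j-1}-Y'_{j-1}\|$. Since $\Pi\Delta_{j-1}$ has no fluctuation, this settles (A).

For (B), let $(i,j)$ be ordinary, and let $m,m'$ be the means of $Y_j,Y'_j$ on $S_i$. For all $z,z'\in\mathbb C$,
$$|\Gamma(z)-\Gamma(z')-J_{i,j}(z-z')|=O\big(\delta+|z-m|+|z'-m'|\big)\,|z-z'|.$$
Indeed, if $|z-m|$ or $|z'-m'|$ exceeds $1/32$, this follows from the Lipschitz bound on $\Gamma$. Otherwise, in an inner run both points lie in the same small disc, and the left side vanishes. In an outer run both lie within $1/4$ of $p_j$, where $\Gamma$ has bounded second derivatives.

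Apply this at every node of $S_i$. By (7) and the Cauchy–Schwarz inequality,
$$\big|\bar\Delta_{i,j}-J_{i,j}(\bar Y_{i,j}-\bar Y'_{i,j})\big|=O(\delta)\sqrt{s_i}\,\|Y_j-Y_j'\|_i.$$
Summing the squares of all these errors proves (11). By (10), $\Xi$ is injective on $\Omega$.

*The Jacobian.* Almost every point of $\Omega$ is a Lebesgue density point of $\Omega$ at which $\Xi$ is differentiable [12]. Every direction at such a point is a limit of directions towards other points of $\Omega$. So (11) gives $\|D\Xi-H\|=O(\delta)$ there.

Consider the block of $D\Xi$ that maps fluctuations to part (A). The vector $w_j$ equals $Y_j$ minus a function of $Y_{j-1}$. This block is therefore triangular with unit diagonal, and its determinant is exactly $1$.

Its Schur complement is within $O(\delta)$ of the restriction of $H$ to the remaining coordinates. There are at most $2kT+2W\le4kT$ of those. By (10),
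$$|\det D\Xi|\ge(1-O(\delta))^{4kT}\,2^{n_{\rm out}}64^{n_{\rm in}}.\tag{12}$$

*The density.* The density of $Y$ has three kinds of factors.

- The Gaussian densities of the coordinates in (A) and (B). These integrate to $1$.
- The density of $\bar w_{i,j_0}$ at the start of each run. It is at most $\zeta^{-2}$. By (7), the two coordinates (C) of the run lie in $[-2\sqrt{s_i},2\sqrt{s_i}]$.
- One factor for each of the $2W$ real coordinates $x$ in (D). By Lemma 8, it is at most $\max_{|v|\le2\ell}\varphi(x-x_0-v)$, where $x_0$ is the corresponding coordinate of $\mathcal Q_j(0)$. This function has integral $1+4\ell\varphi(0)\le\zeta^{-2}$.

So on $\Omega$ the density is at most $\Psi(\Xi(Y))$, for a function $\Psi\ge0$ with
$$\int\Psi\le\zeta^{-4W}\prod_{\text{runs}}\frac{16s_i}{\zeta^2}.$$
A cluster with $x$ wild epochs has at most $3(1+x)$ runs. Also, $16s_i/\zeta^2$ is at most both $(n/\zeta)^3$ and $\zeta^{-3s_i}$. Hence, by (2) and $W\le W_0$,
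$$\int\Psi\le(n/\zeta)^{9k}\zeta^{-13W}=e^{O(\delta kT)}.$$
Since $\Xi$ is Lipschitz and injective on $\Omega$, the area formula [12] gives $\int_\Omega\Psi(\Xi(Y))\,|\det D\Xi|\,dY\le\int\Psi$. With (12), this bounds the conditional probability as required. The bound does not depend on the conditioning. □

By (2) we have $k\le W_0$. So when $W\le W_0$, the number of pairs that are not ordinary is at most
$$W+3(k+W)\le7W_0.\tag{13}$$

**Lemma 11.** *There is an absolute constant $C_0$ such that, for every $\beta^*\in\{0,1\}^{k\times T}$ and every $x\ge0$,*
$$\Pr[\,W\le W_0,\ \beta=\beta^*,\ n_{\rm in}\ge x\,]\le e^{C_0\delta kT}\,2^{-kT}\,32^{-x}.$$

*Proof.* A skeleton is determined by marking each pair that is not ordinary. The mark says that the pair is wild, or ends an inner run, or ends an outer run with a specified point. There are at most $1/\zeta$ kinds of marks. Give each mark weight $\zeta^2$, so that all markings together have weight at most $(1+\zeta)^{kT}$. By (13), the number of skeletons with $W\le W_0$ is at most
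$$\zeta^{-14W_0}(1+\zeta)^{kT}=e^{O(\delta kT)}.$$
Each has $n_{\rm in}+n_{\rm out}\ge kT-7W_0$. Summing the bound of Lemma 10 over these skeletons completes the proof. □

### 3.5 Proof of the Main Result

*Proof (of Theorem 1).* Call a set of arrays *rare* if it has probability at most $e^{-(C_0+1)\delta kT}$ under independent fair bits. By Lemma 11, the probability that $W\le W_0$ and $\beta$ lies in a given rare set is at most $e^{-\delta kT}$. The same bound holds for the event that $W\le W_0$ and $n_{\rm in}>(C_0+1)\delta kT$.

We will exclude two rare sets. By Lemma 6, except with probability $4e^{-\delta kT/2}$, we have $W\le W_0$ and $n_{\rm in}=O(\delta kT)$, and $\beta$ avoids both sets.

**Agreement within clusters.** Let $\epsilon_{i,j}$ be the fraction of nodes in $S_i$ whose bit in epoch $j$ differs from $\beta_{i,j}$. Let $G_{i,j}$ be the length of the longest constant string that starts at position $j$ of row $i$ of $\beta$. Put $g_0=\lceil\log_2(1/\delta)\rceil$.

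Consider a pair $(i,j)$ in an outer run that is not among the last $g_0+2$ pairs of the run. Suppose that $g=G_{i,j+1}\le g_0$. The first $g+1$ binary digits of $\vartheta_{j+1}$ are then not all equal, so
$$|\operatorname{Im}p_j|=\sin(\pi\vartheta_{j+1})\ge2^{-g}.$$
Moreover, $\operatorname{Im}p_j<0$ exactly when $\beta_{i,j}=1$. By (9) and Chebyshev's inequality,
$$\epsilon_{i,j}=O\big(\min\{1,\delta^24^{G_{i,j+1}}\}\big).\tag{14}$$
This also holds trivially when $g>g_0$. By (13), the number of all remaining pairs is at most $n_{\rm in}+7W_0(g_0+2)=O(\delta kT)$.

A maximal constant block of length $g$ contributes $\chi(g)=\sum_{x=1}^g\min\{1,\delta^24^x\}$ to
$$\Sigma\triangleq\sum_{i,j}\min\{1,\delta^24^{G_{i,j}}\}.$$
We have $\chi(g)=O(\delta^24^g)=O(1)$ for $g\le g_0$, and $\chi(g)\le g-g_0+O(1)$ otherwise. As $e^{1/2}<2$,
$$\sum_{g\ge1}2^{-g}e^{\chi(g)/2}=1+O(\delta).$$
Under fair bits, the block lengths are dominated by $kT$ independent geometric variables with parameter $1/2$. Hence $\mathbb Ee^{\Sigma/2}=e^{O(\delta kT)}$, and $\Sigma=O(\delta kT)$ outside a rare set. By (14),
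$$\sum_{i,j}\epsilon_{i,j}=O(\delta kT).\tag{15}$$

**Distinct labels.** For $j\ge r$, let the *word* of cluster $i$ be $\beta_{i,j-r+1}\cdots\beta_{i,j}$. Say that $(i,j)$ *collides* if some cluster $i'<i$ has the same word in epoch $j$.

Fix a residue of $j$ modulo $r$. The at most $kT/r$ corresponding words use disjoint bits. Under fair bits, each collides with probability at most $k2^{-r}\le\gamma/8$, given all earlier words. So the number $Z$ of collisions in this residue class satisfies $\mathbb Ee^Z\le e^{\gamma kT/(4r)}$.

Apply Markov's inequality and a union bound over the $r\le e^{\delta kT}$ classes. Outside a rare set, the total number of collisions is at most
$$\gamma kT/4+(C_0+2)\,r\delta kT.\tag{16}$$

**Clustering guarantee.** In an epoch $j\ge r$, assign to each non-colliding cluster its word. Assign distinct unused labels to the other clusters, which is possible since $2^r\ge k$. The error of this epoch is at most its number of collisions plus $\sum_i\sum_{j'=j-r+1}^j\epsilon_{i,j'}$. The epochs $0,\dots,r-1$ contribute at most $rk\le r\delta kT$.

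By (15) and (16), the total error of epochs $0,\dots,T-1$ is at most
$$\gamma kT/4+O(r\delta kT)\le\gamma kT,$$
provided that $c$ is small enough.

**Number of rounds.** Split the rounds $1,\dots,\tau$ into their $\ell$ residue classes. We have $\ell=O(\lambda^{-1}\log(r/\gamma))$ and $\ln(n/\zeta)=O(\log(n/(\gamma\lambda)))$, with constants that now depend on $c$. So, for large $C$, the number $T$ of rounds in each class satisfies (2). Apply the preceding bound to each class. The total failure probability is at most $4\ell(\zeta/n)^5\le n^{-4}$. □

### 3.6 Proofs of the Remaining Results

*Proof (of Theorem 3).* Keep $r$ and $\delta$ as before, and let $\delta'=\delta/\sqrt{2kd^k}$. Choose a polynomial $p(x)=\sum_ac_ax^a$ that is within $\delta'$ of $1$ on $[0,\lambda^-]$ and within $\delta'$ of $0$ on $[\lambda^+,2]$. Then $M=p(\mathcal L)$ satisfies $\|M-\Pi\|\le\delta'$. Take an integer $\ell\ge\max\{\deg p,\sum_a|c_a|2^a\}$, and define $\kappa,\zeta,q$ from $\delta$ and $\ell$ as before.

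We change only the Averaging phase. Let $x$ be the vector held in register $0$. After $a$ rounds, register $a$ of node $u$ holds $x(u),(\mathcal Lx)(u),\dots,(\mathcal L^ax)(u)$ exactly. After $\ell$ rounds, the node uses $y_\ell=(Mx)(u)+2\zeta g$. The real coordinates of the entry for $\mathcal L^ax$ are multiples of $1/(qd^a)$ of absolute value at most $2^{a+1}$. These constraints are preserved from any initial configuration that satisfies them, so the state set is finite.

As $M^2\preceq3I$, representation (5) holds with
$$\mathcal Q_j(z)=M\,h(z,\xi)+\nu,\qquad\nu\sim N\big(0,\zeta^2(3I-M^2)\big).$$
Let $e_j=4\zeta(I+|M|)(1+|\xi|)+|\nu|$, where $|M|$ is taken entrywise. The row and column sums of $|M|$ are at most $\ell$, so the proof of Lemma 6 is unchanged. It remains to check Lemma 8, since the rest of the analysis uses no other property of $\mathcal Q_j$.

In an equitable partition, the sizes of adjacent clusters differ by a factor of at most $d$. Since $G$ is connected, $n/s_i\le kd^k$. Thus $\|(M-\Pi)z\|_i\le\delta'\sqrt{2n/s_i}\le\delta$. Together with $|\mathcal Q_j(z)-Mz|\le e_j$, this gives the first statement.

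By Lemma 5, $\mathcal Q_j(z)-\mathcal Q_j(z')=MD(z-z')$ for a diagonal matrix $D$ with entries in $[0,2]$ and $|D-I|\mathbf 1\le O(\zeta)+4e_j$. This gives the third statement. Finally,
$$R(MD-\Pi)=R(M-\Pi)D+R\Pi(D-I).$$
The first term has norm at most $2\delta$. The second is block diagonal, and its norm on a selected cluster is at most $\|(D-I)\mathbf 1\|_i=O(\delta)$. This gives the second statement. □

*Proof (of Proposition 4).* Take two copies of a $20$-regular graph with $\lambda_2\ge1/2$. Replace an edge $uv$ and its copy $u'v'$ by $uv'$ and $u'v$. This changes $\mathcal L$ by at most $1/10$ in norm, so $\lambda_3\ge1/4$. Each copy has conductance $O(1/n)$.

Let $f_1,f_2$ be the vectors of label frequencies in the two copies after round $t$. Exchanging the copies is an automorphism, so $\mathbb Ef_1=\mathbb Ef_2$. Labels of nodes at distance more than $2t$ are independent, and a ball of radius $2t$ has $O(\sqrt n)$ nodes. Hence $\mathbb E\|f_1-f_2\|^2=O(n^{-1/2})$.

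If $\mathrm{err}_t\le1/2$, then $f_1(b_1)+f_2(b_2)\ge3/2$ for some $b_1\ne b_2$. This forces $f_1(b_1)-f_2(b_1)\ge1/2$, and Markov's inequality completes the proof. □
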